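# Which regularizers remove spurious local minima in matrix completion, with and without side-information?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank matrix completion is usually solved by local search over two factors. Proofs that this problem has no spurious local minima rely on a penalty on the row norms of the factors, whereas practitioners use weight decay or no penalty. For inductive matrix completion (IMC), where rows and columns carry $a$-dimensional features, existing landscape guarantees need order $a^2$ samples. This paper determines which of the three objectives has a benign landscape at a nearly linear sample size.

Without a penalty, spurious local minima exist even when 99% of the entries of an incoherent rank-one matrix are observed at random. Weight decay at the usual statistical scale removes them in ordinary matrix completion. In IMC it does not: exact side-information can create spurious minima that persist at every subquadratic sample size. Finally, penalizing the rows of the lifted factors makes the IMC landscape benign with a number of samples nearly linear in $a$.

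## 1 Introduction

Matrix completion asks for a rank-$r$ matrix $L^\star\in\mathbb R^{n\times n}$ given

$$M=\mathcal P_\Omega(L^\star+E).$$

Here $E$ is noise, and $\Omega$ contains each entry independently with probability $p$. We call $m=n^2p$ the sample size. In *inductive matrix completion* (IMC), we also know matrices $X,Y\in\mathbb R^{n\times a}$ with orthonormal columns such that $L^\star=XZ^\star Y^\top$. Ordinary completion is the case $X=Y=I$. The standard approach is local search on the loss

$$\ell(A,B)=\frac1{2p}\big\|\mathcal P_\Omega(XAB^\top Y^\top)-M\big\|_{\rm F}^2,\qquad A,B\in\mathbb R^{a\times r}.$$

Ge, Lee and Ma (2016) and Ge, Jin and Zheng (2017) proved that ordinary completion has no spurious local minima once $m=\widetilde O(n)$. Their objectives include a penalty on large rows of the factors. To our knowledge, every later landscape guarantee at this sample size also uses a row-wise penalty or constraint. In practice, the usual regularizer is weight decay. This leaves a basic question open:

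> *Is the row penalty needed, or is the landscape already benign with weight decay, or with no penalty at all?*

Less is known for IMC. Specially initialized algorithms succeed with $\widetilde O(a)$ samples, but the best landscape guarantee, due to Zilber and Nadler (2022), requires $m\gtrsim a^2\log n$. At that size, linear least squares recovers $Z^\star$ without using its rank. Hence a second question:

> *Does IMC have a benign landscape when the sample size is nearly linear in the feature dimension?*

We answer both questions.

### 1.1 Our Contributions

For this overview, treat the rank, condition number and incoherence parameters as constants, up to logarithms. "Spurious" means that some instance has spurious local minima with probability tending to one. Weight decay is taken at or above the scale of the sampling error, and below a small multiple of the signal.

| | No penalty | Weight decay | Row penalty |
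|---|---|---|---|
| Ordinary | spurious up to $0.99n^2$ samples (Theorem 1) | benign at $\widetilde O(n)$ (Theorem 2) | benign at $\widetilde O(n)$ (known) |
| Inductive | spurious up to $0.99a^2$ samples (Theorem 1) | spurious for $m=o(a^2)$ (Theorem 3) | benign at $\widetilde O(a)$ (Theorem 4) |

**Some regularization is necessary.** The ground truth in Theorem 1 is fixed before $\Omega$ is drawn. The theorem also shows that the quadratic sample size of Zilber and Nadler is optimal for their objective, up to a logarithm.

**Weight decay suffices only without side-information.** In ordinary completion, every second-order critical point is a global minimizer. In IMC, the same regularizer can leave a bad minimum behind a barrier of constant height.

**A benign IMC landscape at the reduced sample size.** With a penalty on the rows of $XA$ and $YB$, every second-order critical point recovers $Z^\star$ exactly in the noiseless case, and stably under noise.

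### 1.2 Related Work

**Landscape of ordinary matrix completion.** Chen and Li (2019) sharpened the row-penalized guarantees. Yalçın, Zhang, Lavaei and Sojoudi (2022) built spurious minima from maximal independent sets of the observation graph, with a ground truth tailored to that graph. Theorem 1 uses a related combinatorial structure, but for a fixed incoherent matrix under random sampling.

**Guarantees without a row penalty.** Unregularized gradient descent converges from a spectral initialization (Ma, Wang, Chi and Chen, 2020) or a small one (Ma and Fattahi, 2024). Chen, Chi, Fan, Ma and Yan (2020) connect one particular trajectory of the weight-decayed objective to the nuclear norm estimator. These results do not describe all local minima. McRae and Zhang (2026) study the weight-decayed landscape under a restricted isometry property, which entrywise sampling lacks.

**Inductive matrix completion.** Convex recovery from nearly linearly many samples is due to Xu, Jin and Zhou (2013). Zhang, Du and Gu (2018) and Yang and Ma (2026) obtain nonconvex guarantees from a spectral initialization. Ghassemi, Sarwate and Goela (2018) gave a landscape result at a larger sample size than Zilber and Nadler. From Yang and Ma we use the noise measure $\gamma$ below, and the technique of pairing row bounds on $XA$ with concentration of the sampled feature Gram matrix.

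### 1.3 Organization

Section 2 defines the three objectives, and Sections 3–5 treat them in turn. Section 6 lists what remains open. Full proofs are in the appendices.

### 1.4 Notation

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ and $\|\cdot\|_{2,\infty}$ for the spectral, Frobenius, nuclear and maximum row norms. The entrywise product is $\circ$. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants.

## 2 Problem Setup

### 2.1 Model formulation

Let $Z^\star=U^\star\Sigma^\star V^{\star\top}$ be a compact SVD, with extreme singular values $\sigma_{\max},\sigma_{\min}$ and $\kappa=\sigma_{\max}/\sigma_{\min}$. Define the features $x_i=\sqrt n\,X^\top e_i$ and $y_j=\sqrt n\,Y^\top e_j$. The *effective dimension* $d$ and the *incoherence* $\mu_0$ are the smallest numbers such that, for all $i,j$,

$$\|x_i\|^2,\ \|y_j\|^2\le d,\qquad \|U^{\star\top}x_i\|^2,\ \|V^{\star\top}y_j\|^2\le\mu_0r .$$

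Thus $a\le d\le n$, and $d=O(a)$ for incoherent features. The noise is arbitrary and is measured by

$$\gamma=\|\Xi\|,\qquad \Xi=p^{-1}X^\top\mathcal P_\Omega(E)Y .$$

For an array $(g_{ij})$, write

$$\mathbb Eg=\frac1{n^2}\sum_{i,j}g_{ij},\qquad \widehat{\mathbb E}g=\frac1m\sum_{(i,j)\in\Omega}g_{ij}.$$

Then $\mathbb E(x_i^\top Dy_j)^2=\|D\|_{\rm F}^2$ for every $D$. In terms of the *lifted rows* $u_i=A^\top x_i$ and $v_j=B^\top y_j$, the loss is $\ell=\frac12\widehat{\mathbb E}(\langle u_i,v_j\rangle-nM_{ij})^2$.

### 2.2 Three objectives

We consider

$$
\begin{aligned}
f_{\rm bal}&=\ell+\tfrac18\|A^\top A-B^\top B\|_{\rm F}^2,\\
f_\lambda&=\ell+\tfrac\lambda2\big(\|A\|_{\rm F}^2+\|B\|_{\rm F}^2\big),\\
f_{\rm row}&=f_{\rm bal}+w\,\mathbb E\big[(\|u_i\|-\alpha)_+^4+(\|v_j\|-\alpha)_+^4\big].
\end{aligned}
$$

The balancing term only fixes the scaling of the factors and does not restrict their product. For $X=Y=I$, the objective $f_{\rm row}$ has the form used by Ge, Jin and Zheng.

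A *second-order critical point* has zero gradient and a positive semidefinite Hessian. A local minimizer is *spurious* if it is not global.

## 3 No Penalty

Let $a$ divide $n$, and split $[n]$ into $a$ equal *cells*. Take $X=Y$ to be the normalized cell indicators, so that $d=a$. The choice $a=n$ is ordinary completion.

**Theorem 1.** *Suppose that $a\ge C$ and $Ca\log a\le m\le0.99a^2$. There is a rank-one $L^\star$, independent of $\Omega$ and with $\mu_0\le C\log(2a^2/m)$, for which the following holds when $E=0$. With probability $1-O(1/a)$, both $\ell$ and $f_{\rm bal}$ have a spurious local minimizer with $\langle AB^\top,Z^\star\rangle=0$.*

The proof is in Appendix A.

**Mechanism.** The minimizer is supported on a rectangle with no observations, so the loss does not see it. The rows of this rectangle meet every column that carries signal, and its columns meet every row that carries signal. Any small attempt to fit the signal then costs more than it gains.

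**Effect on local search.** These minimizers are not isolated, but they do trap gradient flow. Indeed, every local minimizer of a polynomial is Lyapunov stable (Absil and Kurdyka, 2006).

## 4 Weight Decay

### 4.1 Main Results

Define the scale of the data by $\eta=2\sqrt{\mu_0r}\,\sigma_{\max}+\sqrt{np}\,\gamma$.

**Theorem 2.** *Let $X=Y=I$ and $np\ge C\mu_0^2r^2\log n$. With probability $1-O(n^{-10})$, the following holds for all $E$ and $\lambda$. Suppose that either*

*(a) $\displaystyle \frac{C\eta}{\sqrt{np}}\Big(\frac{\eta^2}{\sigma_{\min}^2}+\sqrt{\log n}\Big)\le\lambda\le\frac{\sigma_{\min}}{20}$, or*

*(b) $\lambda\ge C\eta\,(np)^{-1/4}$, in which case $A,B$ may have any number $r'\ge r$ of columns.*

*Then every second-order critical point of $f_\lambda$ is a global minimizer, and its product $AB^\top$ solves*

$$\min_Z\ \tfrac1{2p}\|\mathcal P_\Omega(Z)-M\|_{\rm F}^2+\lambda\|Z\|_* .\tag{1}$$

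The analogous statement for IMC is false.

**Theorem 3.** *Let $N\ge100$ be a multiple of $10$ that divides $n$. Let $L^\star=\frac1n\mathbf 1\mathbf 1^\top$ and $E=0$. There is exact side-information $X=Y$, with $a=0.9N+1$ and $d\le N$, for which the following holds whenever*

$$C\sqrt{N\log n/m}\le\lambda\le c .$$

*With probability at least $1-Cm/N^2-O(n^{-10})$, the objective $f_\lambda$ has a spurious local minimizer with $\|AB^\top-Z^\star\|_{\rm F}\ge\|Z^\star\|_{\rm F}=1$. Along every continuous path from it to a global minimizer, $f_\lambda$ rises by at least $1/5$.*

The proofs are in Appendices B and C.

**Size of the weight decay.** Suppose that $\mu_0,r,\kappa=O(1)$, and that the noise entries are independent, centered and $O(\|L^\star\|_\infty)$. Then case (a) admits $\lambda\asymp\|L^\star\|_\infty\sqrt{n\log n/p}$. This is the usual scale for nuclear norm penalization (Koltchinskii, Lounici and Tsybakov, 2011). Case (b) needs a larger $\lambda$, but it does not involve $\kappa$ and allows the rank to be overestimated.

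**Correct side-information can harm the landscape.** Take $N=n$ and $\log n/n\ll p\ll1$. Theorems 2 and 3 then apply to the same matrix, observations and $\lambda$. The ordinary problem has no spurious minimum. Restricting its factors to a subspace that contains the truth creates one.

### 4.2 Analysis

Let $X=Y=I$, $Z=AB^\top$ and $\Gamma=p^{-1}(M-\mathcal P_\Omega(Z))$. Each row of $A$ has its own stationarity equation, so weight decay bounds each row separately.

**Lemma 1.** *Suppose that every row and column of $M$ has squared norm at most $p\eta^2/n$. At any critical point of $f_\lambda$, the same is true of $\mathcal P_\Omega(Z)$, and*

$$\|u_i\|^2,\ \|v_j\|^2\le K_1:=\eta^2/(4\lambda)\quad\text{for all }i,j.$$

The next lemma certifies global optimality, and lets us discard a few badly behaved rows.

**Lemma 2.** *Let $(A,B)$ be a second-order critical point of $f_\lambda$ with $r'\ge r$ columns. Let $\Pi,\Pi'$ be coordinate projections, and set*

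$$G=\Gamma-L^\star+\Pi Z\Pi',\qquad\beta=\max\{\|(I-\Pi)A\|,\|(I-\Pi')B\|\}.$$

*If $\|G\|+\beta^2<\lambda$, then $(A,B)$ is a global minimizer and $Z$ solves (1).*

Case (b) follows from these lemmas with $\Pi=\Pi'=I$. For case (a), we show that very few rows are large and discard them.

In IMC, the lifted rows cannot move independently, and Lemma 1 has no analogue. The construction in Theorem 3 ties a few very large rows to a direction that is useful for fitting the data. Weight decay is then too weak to remove them.

## 5 Row Penalty

### 5.1 Main Result

**Theorem 4.** *Set $\alpha=100\sqrt{\mu_0r\sigma_{\max}}$ and $w=c_0/(\mu_0r\kappa)$, where $c_0$ is a small absolute constant. Suppose that*

$$m\ge C\mu_0^3r^4\kappa^5\,d\log n .$$

*With probability $1-O(n^{-10})$, the following holds for every $E$ with $\sqrt r\,\gamma\le\sigma_{\max}$. If a point satisfies $\|\nabla f_{\rm row}\|_{\rm F}\le\nu\le\sigma_{\min}^{3/2}$ and $\nabla^2f_{\rm row}\succeq-\frac{\sigma_{\min}}{100}I$, then*

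$$\|XAB^\top Y^\top-L^\star\|_{\rm F}\le18\sqrt r\,\gamma+14\,\nu/\sqrt{\sigma_{\min}} .$$

*When $E=0$, every second-order critical point is a global minimizer and recovers $L^\star$ exactly.*

The proof is in Appendix D.

**Sample complexity.** The dependence on $d$ is linear, compared with $d^2\log n$ in Zilber and Nadler (2022). The powers of $\mu_0,r,\kappa$ are larger than in the local theory of Yang and Ma (2026). In return, the guarantee covers any method that finds approximate second-order critical points, from any initialization.

**Estimation error.** For i.i.d. centered sub-Gaussian noise of scale $\sigma$, one has $\gamma\lesssim\sigma\sqrt{d\log n/p}$ (Yang and Ma, 2026). Every second-order critical point then has error $O(\sigma\sqrt{rd\log n/p})$, with no factor of $\kappa$.

### 5.2 Analysis

Proofs for ordinary completion use spectral expansion of the observation graph. When $m\ll n$, most rows have no observation, so this tool is unavailable. We use a uniform bound in feature space instead.

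**Lemma 3.** *Let $m\ge Cd\log n$ and $\zeta=C\sqrt{d\log n/m}$. Let $\Phi_{ij}$ be any of the three arrays $x_iy_j^\top$, $x_ix_i^\top$ and $y_jy_j^\top$. With probability $1-O(n^{-10})$, for all matrices $D$ and all $\tau\ge0$,*

$$\big|(\widehat{\mathbb E}-\mathbb E)(\langle\Phi,D\rangle-\tau)_+\big|\le\tfrac\zeta2\|D\|_* .$$

We also need the standard isometry on the tangent space $\mathcal T=\{U^\star P^\top+QV^{\star\top}:P,Q\in\mathbb R^{a\times r}\}$; see Xu, Jin and Zhou (2013).

**Lemma 4.** *Let $\varepsilon\in(0,1)$ and $m\ge C\varepsilon^{-2}\mu_0rd\log n$. With probability $1-O(n^{-10})$, every $D\in\mathcal T$ satisfies*

$$\big|\widehat{\mathbb E}(x_i^\top Dy_j)^2-\|D\|_{\rm F}^2\big|\le\varepsilon\|D\|_{\rm F}^2 .$$

**Proof sketch of Theorem 4.** We test the optimality conditions along the factor error, as Ge, Jin and Zheng do. The resulting quartic terms do not concentrate. However, their harmful part grows only quadratically in the lifted rows. Truncation reduces it to hinge functions, which Lemma 3 controls, and the penalty absorbs the truncation error.

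## 6 Discussion

We have determined which of three standard objectives has a benign landscape at a nearly linear sample size, with and without side-information. Two questions remain.

- **Weak regularization and generic matrices.** Our results do not cover positive $\lambda$ below the scale of the sampling error. Theorem 1 also uses a ground truth with zero rows, and we do not know whether $\ell$ has spurious minima for generic incoherent matrices.
- **Rank and conditioning.** We have not optimized the powers of $\mu_0,r,\kappa$ in Theorems 2(a) and 4. The smallest sample size at which these landscapes are benign is unknown.

## A Proof of Theorem 1

We use the following Chernoff bound here and in Appendix B: a binomial variable exceeds any $R\ge6\cdot\text{mean}$ with probability at most $2^{-R}$.

Join a row cell to a column cell if their product contains an observation. These edges are independent and have a common probability $q$, with $m/(2a^2)\le q\le m/a^2$. Hence $C\log a/(2a)\le q\le0.99$.

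Let $I$ consist of the first $\lfloor c_1a/\log(1/q)\rfloor$ cells. The constant $c_1$ is small, and in particular $|I|\le a/3$. Let $L^\star$ equal $1/n$ on $I\times I$ and zero elsewhere. Then $\mu_0=a/|I|\le C\log(2a^2/m)$.

**Step 1: an unobserved rectangle.** We find sets $S,S'\subset I^c$ of row cells and column cells such that:

1. there is no edge between $S$ and $S'$;
2. every column cell in $I$ has a neighbor in $S$;
3. every row cell in $I$ has a neighbor in $S'$.

Set $b=\max\{1,\lfloor\log a/(2\log(1/q))\rfloor\}$. Using $q\log(1/q)\le1/e$, we have

$$b\ge\frac{\log a}{4\log(1/q)},\qquad \frac bq\ge\frac e4\log a,\qquad q^b\ge\min\{q,a^{-1/2}\}.$$

Fix two disjoint pools of $\lfloor a/3\rfloor$ row cells in $I^c$. Let $s\ge0$ be the least integer with $(1-q)^s|I|\le b/q$. Since $s\le1+q^{-1}\log a$, we can put $s$ fixed cells from the first pool into $S$. With probability at least $1-a^{-3}$, at most $8b/q$ column cells of $I$ have no neighbor among them.

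Split these remaining cells into at most $9/q$ groups of size at most $b$. Each group has a common neighbor in the second pool, except with probability $(1-q^b)^{\lfloor a/3\rfloor}\le a^{-3}$. Add one such neighbor per group to $S$. Now property 2 holds and $|S|\le s+9/q$.

Let $S'$ be all column cells in $I^c$ with no neighbor in $S$, so that property 1 holds. So far we have examined only edges in $I^c\times I$, so $|S'|$ is conditionally binomial. Since $q\le0.99$, we have $(1-q)^{9/q}\ge c_2$ for an absolute constant $c_2>0$. By minimality of $s$, the mean of $|S'|$ is at least

$$\frac{2a}3\,c_2\min\Big\{1,\frac{0.01\,b}{q|I|}\Big\}\ge\frac{2c_2}3\min\Big\{a,\frac{\log a}{400c_1q}\Big\}\ge\frac{40\log a}q .$$

The last step takes $c_1$ small and then $C$ large. Thus $|S'|\ge20q^{-1}\log a$ with probability at least $1-a^{-5}$.

The edges in $I\times I^c$ are still unexamined, so property 3 fails with probability at most $a^{-19}$. Also $q|I|^2\ge\log a$, so $I\times I$ contains an edge with probability at least $1-1/a$.

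**Step 2: local minimality.** Identify $A,B$ with the vectors $u,v\in\mathbb R^a$ of their lifted values on the cells. Let $\omega_{ij}$ count the observations in cell pair $(i,j)$. Then

$$2m\,\ell=\sum_{i,j}\omega_{ij}\big(u_iv_j-\mathbf 1\{i,j\in I\}\big)^2 .$$

Put $t=2\sqrt{|\Omega|}$. Take $u^0=t_1\mathbf 1_S$ and $v^0=t_2\mathbf 1_{S'}$, where $t_1,t_2\ge t$ and $\|u^0\|=\|v^0\|$. By property 1, the value of $2m\ell$ at this point is $\omega_I:=\sum_{i,j\in I}\omega_{ij}>0$.

Every nearby point has $u_i\ge t/2$ on $S$ and $v_j\ge t/2$ on $S'$. Keep only the blocks $I\times I$, $S\times I$ and $I\times S'$. Properties 2 and 3 give

$$2m\,\ell\ge\omega_I-2|\Omega|\,\|u_I\|\|v_I\|+\frac{t^2}4\big(\|u_I\|^2+\|v_I\|^2\big)\ge\omega_I .$$

So $(u^0,v^0)$ is a local minimizer of $\ell$. It is balanced, so it is also a local minimizer of $f_{\rm bal}$. Both objectives have minimum value zero, and $u^0v^{0\top}$ vanishes on the support of $L^\star$. ∎

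## B Proof of Theorem 2

The stationarity equations and the Hessian of $f_\lambda$ are

$$\Gamma B=\lambda A,\qquad\Gamma^\top A=\lambda B,\tag{2}$$

$$\nabla^2f_\lambda[\dot A,\dot B]=\tfrac1p\|\mathcal P_\Omega(\dot AB^\top+A\dot B^\top)\|_{\rm F}^2-2\langle\Gamma,\dot A\dot B^\top\rangle+\lambda\big(\|\dot A\|_{\rm F}^2+\|\dot B\|_{\rm F}^2\big).\tag{3}$$

Equation (2) implies $A^\top A=B^\top B$.

### B.1 Proof of Lemma 1

Take the inner product of row $i$ of (2) with row $i$ of $A$. This gives

$$\lambda\|u_i\|^2=\frac np\sum_{j:(i,j)\in\Omega}(M_{ij}-Z_{ij})Z_{ij}.$$

Each summand is at most $M_{ij}^2/4$, which bounds $\|u_i\|^2$. The sum is also nonnegative, so Cauchy–Schwarz gives $\sum_jZ_{ij}^2\le\sum_jM_{ij}^2$ over the observed $j$. Columns are symmetric. ∎

### B.2 Proof of Lemma 2

It suffices to show that $\|\Gamma\|\le\lambda$. To see this, view $\ell$ as a convex function of $Z$. For every $Z'$, convexity and (2) then give

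$$\ell(Z')+\lambda\|Z'\|_*\ge\ell(Z)+\langle\Gamma,Z\rangle=f_\lambda(A,B).$$

Both conclusions follow, because $\|A'B'^\top\|_*\le\frac12(\|A'\|_{\rm F}^2+\|B'\|_{\rm F}^2)$ for all $A',B'$.

Let $W=[A;B]$. Suppose first that $Wz=0$ for a unit vector $z$. We use the standard rank-deficiency argument (Journée et al., 2010). Apply (3) to $(\phi z^\top,\psi z^\top)$, where $(\phi,\psi)$ is a top singular pair of $\Gamma$. This gives $2\lambda-2\|\Gamma\|\ge0$.

Now suppose that $W$ has full column rank and that $\|\Gamma\|>\lambda$. Let $\mathcal E$ be the span of the eigenvectors of $\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix}$ with eigenvalue at least $\lambda$. By (2), the columns of $W$ have eigenvalue exactly $\lambda$, so $\dim\mathcal E\ge r+1$. Hence $\mathcal E$ contains a nonzero vector $(\phi;\psi)$ with $L^\star\psi=0$.

Negating the second block negates eigenvalues, so it maps $\mathcal E$ into $\mathcal E^\perp$. Therefore $\|\phi\|=\|\psi\|$, which we normalize to one, and $A^\top\phi=B^\top\psi=:\xi$. Put $e=A^\top(I-\Pi)\phi$ and $e'=B^\top(I-\Pi')\psi$. Then

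$$\lambda\le\phi^\top\Gamma\psi\le\|G\|-\langle\xi-e,\xi-e'\rangle\le\|G\|+\tfrac14\|e-e'\|^2\le\|G\|+\beta^2 .$$

This contradicts the hypothesis. ∎

### B.3 Proof of the theorem

Let $H_{ij}=p^{-1}\mathbf 1\{(i,j)\in\Omega\}-1$. With probability $1-O(n^{-10})$, the following all hold.

- **(E1)** $\|H\|\le C_0\sqrt{n/p}$ for an absolute constant $C_0$ (Bandeira and van Handel, 2016).
- **(E2)** $|\Omega\cap(S\times S')|\le6p|S||S'|+20(|S|+|S'|)\log n$ for all $S,S'\subset[n]$. This follows from the Chernoff bound and a union bound.
- **(E3)** Lemma 4 holds with $\varepsilon=1/2$.

The matrix $e_ie_i^\top L^\star$ lies in $\mathcal T$. By (E3), row $i$ of $\mathcal P_\Omega(L^\star)$ has squared norm at most $2p\mu_0r\sigma_{\max}^2/n$. Each row of $\mathcal P_\Omega(E)$ has norm at most $p\gamma$. Columns are symmetric, so Lemma 1 applies.

We use Schur's inequality $\|H\circ(PQ^\top)\|\le\|H\|\|P\|_{2,\infty}\|Q\|_{2,\infty}$. Together with (E1), it gives

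$$\|p^{-1}M-L^\star\|\le\gamma':=\gamma+\frac{C_0\mu_0r\sigma_{\max}}{\sqrt{np}} .$$

Likewise, $G_1:=\Gamma-L^\star+Z=(p^{-1}M-L^\star)-H\circ Z$ satisfies

$$\|G_1\|\le\gamma'+C_0K_1/\sqrt{np}.\tag{4}$$

**Case (b).** Since $np\ge\mu_0^2r^2$, we have $\gamma'=O(\eta(np)^{-1/4})$. Also $K_1/\sqrt{np}\le\lambda/(4C^2)$. Hence $\|G_1\|<\lambda$, and Lemma 2 applies with $\Pi=\Pi'=I$.

**Case (a).** Set $K=12\eta^2/\sigma_{\min}$. Since $\eta\ge\sigma_{\min}$, the lower bound on $\lambda$ gives

$$\gamma'+\frac K{\sqrt{np}}=O(\lambda/C),\qquad\frac{K_1}{\sqrt{np}}=O(\sigma_{\min}/C).\tag{5}$$

In particular, (4) gives $\|G_1\|\le\sigma_{\min}/20$.

*Step 1: the factors are well conditioned.* Rotate the factors so that $A^\top A=B^\top B=\operatorname{diag}(s_1\ge\dots\ge s_r)$. Choose a unit vector $\psi$ in the row space of $L^\star$ that is orthogonal to the first $r-1$ columns of $B$. Put $\phi=L^\star\psi/\|L^\star\psi\|$. Then $\phi^\top\Gamma\psi\ge\sigma_{\min}-s_r-\|G_1\|$.

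Take $(\dot A,\dot B)=(\phi e_r^\top,\psi e_r^\top)$. The matrix $\dot AB^\top+A\dot B^\top$ lies in $\mathcal T$ and has squared Frobenius norm at most $4s_r$. By (3) and (E3),

$$0\le8s_r-2(\sigma_{\min}-s_r-\|G_1\|)+2\lambda .$$

Hence $s_r\ge\sigma_{\min}/6$.

*Step 2: few rows are large.* Call row $i$ *heavy* if $\|u_i\|^2>K$, and define heavy columns likewise. Let $\theta n$ be the larger of the two counts. By symmetry, assume that it is attained by the rows.

Put $\Sigma_i=(np)^{-1}\sum_{j:(i,j)\in\Omega}v_jv_j^\top$. Lemma 1 gives $u_i^\top\Sigma_iu_i\le\eta^2$. By Step 1, every heavy row therefore has $\|\Sigma_i-B^\top B\|_{\rm F}\ge\sigma_{\min}/12$. Since $\Sigma_i-B^\top B=n^{-1}\sum_jH_{ij}v_jv_j^\top$, (E1) yields

$$\frac{\theta\sigma_{\min}^2}{144}\le\frac1n\sum_i\|\Sigma_i-B^\top B\|_{\rm F}^2\le\frac{C_0^2}{np}\,\mathbb E\|v_j\|^4\le\frac{C_0^2}{np}\big(K^2+\theta K_1^2\big).$$

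By (5), the last term is at most half of the left side. Thus $\theta=O(\eta^4/(np\,\sigma_{\min}^4))$, and so $\eta\sqrt\theta=O(\lambda/C)$.

*Step 3: the certificate.* Let $\Pi,\Pi'$ delete the heavy rows and columns, and put $\widetilde Z=\Pi Z\Pi'$. Then $\beta^2\le\theta K_1=O(\lambda/C^2)$, and

$$G=(p^{-1}M-L^\star)-H\circ\widetilde Z-R,\qquad R=p^{-1}\mathcal P_\Omega(Z-\widetilde Z).$$

By Schur's inequality and (5), the first two terms have norm $O(\lambda/C)$.

To bound $R$, we split it into column-sparse and row-sparse parts, as in Le, Levina and Vershynin (2017). View its support as a bipartite graph. Every edge has a heavy endpoint. By (E2), any subgraph on $k$ vertices has at most $tk$ edges, where $t=6\theta np+40\log n$. Repeatedly delete a vertex of degree at most $2t$, assigning its remaining edges to it. This writes $R=R'+R''$, where $R'$ has at most $2t$ nonzero entries per column and $R''$ at most $2t$ per row.

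By Lemma 1, the rows and columns of $R$ have squared norm at most $\eta^2/(np)$. For a unit vector $\phi$, Cauchy–Schwarz gives

$$\|R'^\top\phi\|^2\le2t\sum_{i,j}R_{ij}'^2\phi_i^2\le\frac{2t\eta^2}{np}.$$

The same bound holds for $\|R''\|^2$. Therefore $\|R\|=O\big(\eta\sqrt\theta+\eta\sqrt{\log n/(np)}\big)=O(\lambda/C)$. For large $C$ we obtain $\|G\|+\beta^2<\lambda$, and Lemma 2 completes the proof. ∎

## C Proof of Theorem 3

Fix $\tau=1000$ and $c=10^{-8}$.

**The side-information.** Split $[n]$ into $N$ equal cells. Let $\mathsf F$ consist of $0.9N$ cells, $\mathsf S$ of one further cell, and $\mathsf R$ of the rest. For $u\in\mathbb R^n$, write $\bar u$ for its average over $\mathsf F$, and put $\|u\|_n^2=n^{-1}\|u\|^2$.

Let $\mathcal V$ be the space of vectors that are constant on each cell, take a single value $u_{\mathsf R}$ on $\mathsf R$, and satisfy

$$u_{\mathsf S}=u_{\mathsf R}+\tau\sqrt N\,(\bar u-u_{\mathsf R}).\tag{6}$$

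This space contains $\mathbf 1$ and has dimension $0.9N+1$. Let $X=Y$ be an orthonormal basis of it. Since $u_i^2\le N\|u\|_n^2$ on $\mathcal V$, we have $d\le N$. In lifted coordinates,

$$f_\lambda(u,v)=\tfrac12\widehat{\mathbb E}(u_iv_j-1)^2+\tfrac\lambda2\big(\|u\|_n^2+\|v\|_n^2\big),\qquad u,v\in\mathcal V.$$

**The good event.** Call a row cell of $\mathsf F$ *free* if it has no observation in the columns of $\mathsf S$. Define free column cells symmetrically. With the stated probability, the following all hold.

1. The block $\mathsf S\times\mathsf S$ is unobserved, and on each side at least 99% of the cells of $\mathsf F$ are free. This follows from Markov's inequality, since a cell pair is observed with probability at most $m/N^2$.
2. Each of $\mathsf S\times\mathsf R$ and $\mathsf R\times\mathsf S$ has at least $m/(25N)$ observations. This is a Chernoff bound, since each mean is at least $0.09m/N$.
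3. All cellwise constant $u,v$ satisfy $|(\widehat{\mathbb E}-\mathbb E)u_iv_j|\le\lambda\|u\|_n\|v\|_n$. This is Lemma 3 for the cell-indicator features, applied to $\pm D$ at threshold zero.

Define $P(u,v)=|u_{\mathsf S}v_{\mathsf S}|/N$.

**A point with $P>\tau$ and a small objective.** Let $u$ and $v$ equal one on their free cells, and zero on the rest of $\mathsf F\cup\mathsf R$. Define $u_{\mathsf S},v_{\mathsf S}$ by (6). Then $P\ge(0.99\tau)^2>\tau$.

On observed entries, $u_iv_j$ is one if both cells are free and zero otherwise. The free cells cover a fraction at least $0.891$ of each side. By item 3,

$$f_\lambda\le\tfrac12(1-0.891^2+2\lambda)+\lambda(1+\tau^2)<0.13 .$$

**A barrier at $P=\tau$.** Consider any point with $f_\lambda\le1/2$ and $P>0$. Item 2 gives $|u_{\mathsf S}v_{\mathsf R}-1|\le5\sqrt N$, and the same for $u_{\mathsf R}v_{\mathsf S}$. Both products are therefore at most $6\sqrt N$ in absolute value. Multiplying them gives

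$$|u_{\mathsf R}v_{\mathsf R}|\le36/P.\tag{7}$$

By (6), $|\bar u|\le|u_{\mathsf R}|+|u_{\mathsf S}|/(\tau\sqrt N)$, and similarly for $v$. When $P=\tau$, it follows that

$$|\bar u\bar v|\le\frac{36}P+\frac{12}\tau+\frac P{\tau^2}=0.049 .$$

Keep only the block $\mathsf F\times\mathsf F$, and use $(z-1)^2\ge1-2z$. The weight decay is at least $\lambda\|u\|_n\|v\|_n$, which covers the error from item 3. Hence

$$f_\lambda\ge\tfrac12(0.81-\lambda)-0.81\,|\bar u\bar v|>0.36 .$$

So $f_\lambda>0.36$ everywhere on $\{P=\tau\}$.

**Conclusion.** The function $f_\lambda$ is coercive, so it attains its minimum over the closed set $\{P\ge\tau\}$. This minimum is below $0.13$. The minimizer therefore has $P>\tau$ and is a local minimizer of $f_\lambda$.

By (7) and item 3, any point with $P\ge\tau$ and $f_\lambda\le1/2$ incurs loss at least $\frac12(0.964)^2(0.09^2-\lambda)>0.003$ on $\mathsf R\times\mathsf R$. On the other hand, $f_\lambda(\mathbf 1,\mathbf 1)=\lambda$. So all global minimizers have $P<\tau$. Our minimizer is thus spurious, and every path from it to a global minimizer crosses the barrier. Finally, the block $\mathsf S\times\mathsf S$ alone gives $\|AB^\top-Z^\star\|_{\rm F}\ge\tau-1$. ∎

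## D Proof of Theorem 4

Let $\varepsilon$ be a small absolute constant, and work on the events of Lemmas 3 and 4.

Put $W=[A;B]$. Let $\bar W=[\bar A;\bar B]$ be the closest point to $W$ of the form $[U^\star;V^\star]\Sigma^{\star1/2}O$ with $O$ orthogonal. Write $\Delta=W-\bar W=[\Delta_A;\Delta_B]$, and define

$$
\begin{gathered}
D=AB^\top-Z^\star=D_1+D_2,\qquad D_1=\Delta_A\bar B^\top+\bar A\Delta_B^\top\in\mathcal T,\qquad D_2=\Delta_A\Delta_B^\top,\\
\Lambda=A^\top A-B^\top B,\qquad\Lambda_2=\Delta_A^\top\Delta_A-\Delta_B^\top\Delta_B,\qquad\Psi^2=\|D\|_{\rm F}^2+\tfrac14\|\Lambda\|_{\rm F}^2 .
\end{gathered}
$$

Let $z,l,t$ be the arrays $x_i^\top Dy_j$, $x_i^\top D_1y_j$ and $x_i^\top D_2y_j$, so that $z=l+t$. Put

$$\delta_i=\Delta_A^\top x_i,\qquad\delta'_j=\Delta_B^\top y_j,\qquad F=\mathbb E\|\delta_i\|^4+\mathbb E\|\delta_j'\|^4,\qquad\rho^2=\mu_0r\sigma_{\max}.$$

The lifted rows of $\bar W$ have norm at most $\rho$. Hence $|l|\le\rho(\|\delta_i\|+\|\delta'_j\|)$. Also $\|\Delta\|_{\rm F}^4\le2F$ and $\|D_2\|_*\le\frac12\|\Delta\|_{\rm F}^2$.

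**Step 1: deterministic identities.** Let $\mathcal N=\|WW^\top-\bar W\bar W^\top\|_{\rm F}$. Lemma 6 of Ge, Jin and Zheng (2017) states that

$$\|\Delta\Delta^\top\|_{\rm F}^2\le2\mathcal N^2,\qquad2(\sqrt2-1)\,\sigma_r(\bar W)^2\|\Delta\|_{\rm F}^2\le\mathcal N^2 .$$

Here $\sigma_r(\bar W)^2=2\sigma_{\min}$. Expanding the squares gives

$$\mathcal N^2=4\Psi^2-2\|\bar A^\top A-\bar B^\top B\|_{\rm F}^2,\qquad\|\Delta\Delta^\top\|_{\rm F}^2=4\|D_2\|_{\rm F}^2+\|\Lambda_2\|_{\rm F}^2 .$$

Consequently,

$$\|D_2\|_{\rm F}^2+\tfrac14\|\Lambda_2\|_{\rm F}^2\le2\Psi^2,\qquad\sigma_{\min}\|\Delta\|_{\rm F}^2\le3\Psi^2.\tag{8}$$

Following the same paper, set $\mathcal K[g]=\nabla^2g[\Delta,\Delta]-4\langle\nabla g,\Delta\rangle$. Direct differentiation gives

$$\mathcal K[f_{\rm bal}]=\widehat{\mathbb E}(t^2-3z^2)+\tfrac14\big(\|\Lambda_2\|_{\rm F}^2-3\|\Lambda\|_{\rm F}^2\big)+\langle\Xi,4D+2D_2\rangle.\tag{9}$$

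The hypotheses of the theorem give

$$\mathcal K[f_{\rm row}]\ge-\tfrac{\sigma_{\min}}{100}\|\Delta\|_{\rm F}^2-4\nu\|\Delta\|_{\rm F}.\tag{10}$$

**Step 2: the penalty.** Consider a lifted row $u$ with error $\delta$, and let $e=(\|u\|-\alpha)_+$. The Hessian of $e^4$ has norm at most $12e^2$. Since $\|u-\delta\|\le\alpha/100$, the derivative of $e^4$ along $\delta$ is at least $3.96e^3\|u\|$. So

$$\mathcal K[e^4]\le12e^2\|\delta\|^2-15.84\,e^3\|u\| .$$

If $\|u\|\ge10\alpha$, then $e\ge0.9\|u\|$ and $\|\delta\|\le1.01\|u\|$, and the right side is at most $-\|\delta\|^4$. If $\|u\|<10\alpha$, the right side is at most $972\alpha^2\|\delta\|^2\le1100\alpha^2\|\delta\|^2-\|\delta\|^4$. Since $w\alpha^2=10^4c_0\sigma_{\min}$, a small $c_0$ gives

$$\mathcal K[f_{\rm row}-f_{\rm bal}]\le\tfrac{\sigma_{\min}}{30}\|\Delta\|_{\rm F}^2-wF.\tag{11}$$

**Step 3: a crude bound on $F$.** The scalar inequality $t^2-3(t+l)^2\le\frac32l^2$ applies to the first term of (9), and entrywise to the second. We have

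$$\widehat{\mathbb E}l^2\le2\|D_1\|_{\rm F}^2\le4\sigma_{\max}\|\Delta\|_{\rm F}^2,\qquad\|\Lambda-\Lambda_2\|_{\rm F}^2\le8\sigma_{\max}\|\Delta\|_{\rm F}^2 .$$

Since $\sqrt r\gamma\le\sigma_{\max}$, the noise term satisfies

$$\langle\Xi,4D_1+6D_2\rangle\le8\sigma_{\max}^{3/2}\|\Delta\|_{\rm F}+3\sigma_{\max}\|\Delta\|_{\rm F}^2 .$$

Combining (9)–(11) gives $wF=O(\sigma_{\max}^2+\sigma_{\max}\sqrt F)$. Hence $F=O(\sigma_{\max}^2/w^2)$.

**Step 4: truncation.** Set $K=C_1\sigma_{\max}w^{-3/2}$. Take $C_1$ large in terms of $\varepsilon$, and then take the constant in the sample size large. This ensures

$$\rho^2\le K,\qquad\frac{F+\rho^4}{K^2}\le\varepsilon w,\qquad K\zeta\sqrt r\le\varepsilon^3\sigma_{\min}.\tag{12}$$

Define the Huber function

$$h_K(s)=s^2-(|s|-K)_+^2=2\int_0^K(|s|-\tau)_+\,d\tau .$$

Integrating Lemma 3 shows that, for every matrix $Q$,

$$\big|(\widehat{\mathbb E}-\mathbb E)\,h_K(x_i^\top Qy_j)\big|\le2K\zeta\|Q\|_* .\tag{13}$$

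The same holds with $2K$ in place of $K$.

We need two tail bounds. With $K'=K^2/(4\rho^2)$,

$$(l^2-K^2)_+\le2\rho^2\big[(\|\delta_i\|^2-K')_++(\|\delta'_j\|^2-K')_+\big].$$

Apply Lemma 3 to $\|\delta_i\|^2=\langle x_ix_i^\top,\Delta_A\Delta_A^\top\rangle$ and to $\|\delta_j'\|^2$. Using $(s-K')_+\le s^2/K'$, (8) and (12), we get

$$\widehat{\mathbb E}(l^2-K^2)_+\le\frac{8\rho^4F}{K^2}+\rho^2\zeta\|\Delta\|_{\rm F}^2=O(\varepsilon)(wF+\Psi^2).\tag{14}$$

Next, $i$ and $j$ are independent under $\mathbb E$, so $\mathbb Et^4\le F^2$. Also $\mathbb El^4\le8\rho^4F$. Therefore

$$\mathbb E(|z|-K)_+^2\le\frac{\mathbb Ez^4}{K^2}\le\frac{8(F+8\rho^4)F}{K^2}=O(\varepsilon)\,wF.\tag{15}$$

**Step 5: comparison with the population.** We claim that

$$\widehat{\mathbb E}(t^2-3z^2)\le\|D_2\|_{\rm F}^2-3\|D\|_{\rm F}^2+O(\varepsilon)(\Psi^2+wF).\tag{16}$$

*Suppose that $\Psi>\varepsilon^2\sigma_{\min}$.* From $(|t|-2K)_+\le(|z|-K)_++(|l|-K)_+$ we obtain, pointwise,

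$$t^2-3z^2\le h_{2K}(t)-3h_K(z)+2(l^2-K^2)_+ .$$

Apply (13) to the first two terms and (14) to the third. We have $\mathbb Eh_{2K}(t)\le\|D_2\|_{\rm F}^2$, and (15) gives $\mathbb Eh_K(z)\ge\|D\|_{\rm F}^2-O(\varepsilon)wF$. By (8) and (12), the errors from (13) total

$$O\big(K\zeta\|\Delta\|_{\rm F}^2+K\zeta\sqrt r\,\Psi\big)=O(\varepsilon)\Psi^2 .$$

This proves (16) in the first case.

*Suppose that $\Psi\le\varepsilon^2\sigma_{\min}$.* Write $t^2-3z^2=-3l^2-6tl-2t^2$. If $|t|\le K$, the last two terms sum to at most $\varepsilon l^2+9t^2/\varepsilon$. If $|t|>K$, they sum to at most $\frac92l^2\le\frac92h_K(t)+\frac92(l^2-K^2)_+$. In either case,

$$t^2-3z^2\le-(3-\varepsilon)l^2+\frac9\varepsilon h_K(t)+5(l^2-K^2)_+ .$$

By (8), $\|D_2\|_{\rm F}\le2\varepsilon^2\Psi$. Lemma 4 then gives $\widehat{\mathbb E}l^2\ge\|D\|_{\rm F}^2-O(\varepsilon)\Psi^2$. By (12) and (13), $\widehat{\mathbb E}h_K(t)=O(\varepsilon^3)\Psi^2$. Together with (14), this proves (16) in the second case.

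**Step 6: conclusion.** By (8), the noise term in (9) is at most $9\sqrt r\,\gamma\Psi$. For small $\varepsilon$, combining (8), (9), (11) and (16) yields

$$\mathcal K[f_{\rm row}]\le\big(2-3+0.1+O(\varepsilon)\big)\Psi^2+9\sqrt r\,\gamma\Psi\le-0.8\Psi^2+9\sqrt r\,\gamma\Psi .$$

By (8) and (10), we also have $\mathcal K[f_{\rm row}]\ge-0.03\Psi^2-7\nu\Psi/\sqrt{\sigma_{\min}}$. Hence

$$\|D\|_{\rm F}\le\Psi\le18\sqrt r\,\gamma+14\nu/\sqrt{\sigma_{\min}} .$$

If $E=0$ and $\nu=0$, then $W=\bar W$ by (8). There $f_{\rm row}$ attains its minimum value, zero. ∎

## E Supporting Lemmas

**Proof of Lemma 3.** We use symmetrization and contraction over a nuclear norm ball, as in Negahban and Wainwright (2012). By homogeneity in $(D,\tau)$, assume $\|D\|_*\le1$.

For each of the three arrays, $\|\Phi_{ij}\|$, $\|\mathbb E\Phi\Phi^\top\|$ and $\|\mathbb E\Phi^\top\Phi\|$ are at most $d$. Moreover, $\mathbb E|\langle\Phi,D\rangle|\le1$. This holds for rank-one $D$ by Cauchy–Schwarz, and in general by convexity. Thus $\mathbb E\langle\Phi,D\rangle^2\le d$.

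Fix $\tau\ge0$, and let $\mathcal Z_\tau$ be the supremum of the deviation over $\|D\|_*\le1$. The map $s\mapsto(s-\tau)_+$ is 1-Lipschitz and vanishes at zero. Symmetrization and contraction therefore bound the mean of $\mathcal Z_\tau$ by the mean of

$$\frac4m\Big\|\sum_{(i,j)\in\Omega}\epsilon_{ij}\Phi_{ij}\Big\|,$$

where the $\epsilon_{ij}$ are independent random signs. The summands have norm at most $d$ and total variance at most $md$. By the matrix Bernstein inequality, this mean is $O(\sqrt{d\log n/m})$.

The independent summands in $\mathcal Z_\tau$ are bounded by $d/m$, and their total variance is at most $d/m$. Talagrand's inequality (Klein and Rio, 2005) gives $\mathcal Z_\tau=O(\sqrt{d\log n/m})$ with probability at least $1-n^{-13}$.

Take a union bound over a grid of spacing at most $1/n$ in $[0,d]$. On the event $|\Omega|\le2m$, rounding $\tau$ to the grid changes the deviation by at most $3/n\le3/\sqrt m$. For $\tau>d$ the deviation is zero. ∎

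**Proof of Lemma 4.** Let $g_{ij}$ be the orthogonal projection of $x_iy_j^\top$ onto $\mathcal T$. Then $\|g_{ij}\|_{\rm F}^2\le2\mu_0rd$, and $\mathbb E[g_{ij}\otimes g_{ij}]$ is the identity on $\mathcal T$. Apply the matrix Chernoff bound to $m^{-1}\sum_{(i,j)\in\Omega}g_{ij}\otimes g_{ij}$, in dimension at most $n^2$. ∎
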